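# A Short Proof of the Tensor Sketch Variance Bound via Parseval's Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor Sketching, due to Pham and Pagh, maps a point of $\mathbb{R}^d$ to $D$ random features whose inner products estimate the polynomial kernel $\langle x,y\rangle^p$. Its main guarantee, as corrected by its authors, is that the estimate is unbiased with variance at most $(3^p-1)\|x\|^{2p}\|y\|^{2p}/D$. Earlier proofs study hash collisions among the $d^p$ coordinates of a tensor power. We give a shorter proof that computes one second moment of a single Count Sketch and raises it to the power $p$. The computation also gives the *exact* variance. It shows that the worst case for unit vectors is $\Theta(2^p/D+3^p/D^2)$, and that the bound originally printed in 2013 fails for every $p\ge2$.

**Keywords:** polynomial kernel; Tensor Sketch; Count Sketch; variance; Parseval's identity

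## 1. INTRODUCTION

Random feature maps let linear learning algorithms stand in for kernel machines [12]. For the polynomial kernel, Pham and Pagh [10] proposed a map $f:\mathbb{R}^d\to\mathbb{R}^D$ that multiplies $p$ independent Count Sketches in the frequency domain. It takes $O(p(d+D\log D))$ time per point. How large $D$ must be depends on the variance of the estimate $Z=\langle f(x),f(y)\rangle$.

The main theorem of [10], its Lemma 6, asserts that $Z$ is unbiased with variance at most $(\langle x,y\rangle^{2p}+\|x\|^{2p}\|y\|^{2p})/D$. **That variance bound is false as printed.** Its authors acknowledge the error in their extended version, which takes the random signs to be 4-wise independent and proves [11, Theorem 9]

$$\mathbf{E}[Z]=\langle x,y\rangle^p,\qquad \mathbf{Var}[Z]\le\frac{3^p-1}{D}\,\|x\|^{2p}\|y\|^{2p}.$$

In this work we prove the corrected theorem with the same hypotheses and the same constant, for all $d$, $p$ and $D$. The idea is to analyze the sketch in the domain where the algorithm computes it. At each frequency the sketch is a product of $p$ independent numbers, so expectations factor and only the case $p=1$ needs a calculation. The argument consists of identities until its last step, so it also determines the best possible constant.

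Section 2 discusses earlier analyses, and Section 3 defines the sketch. Section 4 contains the entire proof. Section 5 derives consequences, including counterexamples to the statement of 2013. Section 6 makes comparisons, and Section 7 concludes.

## 2. RELATED WORK

The existing upper bounds regard $f(x)$ as a Count Sketch of $x^{\otimes p}$ under composite hash functions, following Pagh [9]. Avron, Nguyen and Woodruff [3] obtained a bound of order $3^p/D$ for arbitrary tensors. Mazumder [8] recently proved it with the constant $3^p-1$ by classifying pairings of indices. The simplest earlier proof we know is that of Pham and Pagh [11]. It reduces the problem to products of AMS sketches [2], which Braverman et al. [4] had analyzed.

A second line of work lowers the variance by using complex random numbers. Wacker, Ohana and Filippone [14] obtain $(2^{p+1}-2)/D$ for unit vectors with dense sketches. Sharma et al. [13] reach the same bound for a variant of Tensor Sketching with complex signs, again through collisions and AMS products. Their estimates contain the quantities $(a+b)^p$ and $(a+c)^p$ of our Lemma 5.

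Our ingredients have precedents. Lemma 3 is the usual variance calculation for Count Sketch [2, 15], with roots of unity in place of collision indicators. Summing over pairs of features and raising a one-factor moment to the power $p$ is how [14] finds exact variances for dense and Hadamard-based sketches. Ahle et al. [1, Lemma 43] use the Fourier form of Tensor Sketching to prove the *lower* bound $3^p/(2D^2)-1$ for a unit vector. We have not found the frequency-domain proof of the upper bound, or the exact variance of Tensor Sketching, in earlier work.

## 3. BACKGROUND AND PRELIMINARIES

Let $[d]=\{1,\dots,d\}$, let $\mathbb{Z}_D$ be the integers modulo $D$, and let $U$ be the set of $D$-th roots of unity. The Fourier transform of $u\in\mathbb{R}^D$ is $\hat u(\omega)=\sum_{t\in\mathbb{Z}_D}u_t\omega^t$ for $\omega\in U$. We use the geometric sum and Parseval's identity:

$$\frac1D\sum_{t\in\mathbb{Z}_D}\omega^t=\mathbf{1}[\omega=1],\qquad \langle u,v\rangle=\frac1D\sum_{\omega\in U}\hat u(\omega)\overline{\hat v(\omega)}.\tag{1}$$

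### 3.1 Count Sketch

A random function is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent and uniform. The following sketch is due to Charikar et al. [5].

**Definition 1.** *Choose independently a 2-wise independent $h:[d]\to\mathbb{Z}_D$ and a 4-wise independent $s:[d]\to\{+1,-1\}$. The Count Sketch of $x\in\mathbb{R}^d$ has entries $(Cx)_t=\sum_{i:h(i)=t}s(i)x_i$. Its Fourier transform is*

$$P_x(\omega)=\sum_{i=1}^d s(i)\,x_i\,\omega^{h(i)}.$$

### 3.2 Tensor Sketching

Algorithm 1 of [10] transforms $p$ Count Sketches, multiplies the results entry by entry, and transforms back.

**Definition 2.** *Choose $p$ independent pairs $(h_k,s_k)$ as in Definition 1, with transforms $P^{(k)}_x$. The Tensor Sketch $f(x)\in\mathbb{R}^D$ is the cyclic convolution of the $p$ Count Sketches of $x$, that is,*

$$\widehat{f(x)}(\omega)=\prod_{k=1}^p P^{(k)}_x(\omega).$$

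Computing $f(x)$ takes $p$ passes over $x$ and $p+1$ FFTs, hence $O(p(d+D\log D))$ time. Appending a coordinate $\sqrt\gamma$ to every point handles the kernel $(\langle x,y\rangle+\gamma)^p$ for $\gamma\ge0$.

## 4. THE FREQUENCY-DOMAIN APPROACH

Fix $x,y\in\mathbb{R}^d$ and put

$$a=\langle x,y\rangle^2,\qquad b=\sum_{i\ne j}(x_iy_j)^2,\qquad c=\sum_{i\ne j}(x_iy_j)(x_jy_i).$$

For unit vectors, the Cauchy–Schwarz inequality gives $0\le a\le1$ and $|c|\le b\le1$.

### 4.1 One Count Sketch

Each frequency of a Count Sketch gives an estimate of $\langle x,y\rangle$. Two such estimates are uncorrelated unless their frequencies are equal or conjugate.

**Lemma 3.** *Let $A(\omega)=P_x(\omega)\overline{P_y(\omega)}$. For all $\omega,\nu\in U$ we have $\mathbf{E}[A(\omega)]=\langle x,y\rangle$ and*

$$K(\omega,\nu):=\mathbf{E}[A(\omega)A(\nu)]=a+b\,\mathbf{1}[\nu=\bar\omega]+c\,\mathbf{1}[\nu=\omega].$$

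*Proof.* Multiplying out,

$$A(\omega)=\langle x,y\rangle+\sum_{i\ne j}s(i)s(j)\,x_iy_j\,\omega^{h(i)-h(j)}.$$

By 4-wise independence, the products $s(i)s(j)$ have mean zero and are uncorrelated for different unordered pairs $\{i,j\}$. This gives the mean. It also shows that, on averaging over $s$, the term $(i,j)$ of $A(\omega)$ survives only against the terms $(i,j)$ and $(j,i)$ of $A(\nu)$:

$$K(\omega,\nu)=a+\sum_{i\ne j}\mathbf{E}\Big[(x_iy_j)^2(\omega\nu)^{h(i)-h(j)}+(x_iy_j)(x_jy_i)(\omega\bar\nu)^{h(i)-h(j)}\Big].$$

Since $h(i)-h(j)$ is uniform on $\mathbb{Z}_D$, the geometric sum in (1) finishes the proof. □

### 4.2 The product of Count Sketches

The main theorem follows by multiplying independent copies.

**Theorem 4.** *For all $d,p,D\ge1$ and $x,y\in\mathbb{R}^d$, the estimate $Z=\langle f(x),f(y)\rangle$ satisfies*

$$\mathbf{E}[Z]=\langle x,y\rangle^p,\qquad \mathbf{Var}[Z]\le\frac{3^p-1}{D}\,\|x\|^{2p}\|y\|^{2p}.$$

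*Proof.* By Parseval's identity,

$$Z=\frac1D\sum_{\omega\in U}A_1(\omega)\cdots A_p(\omega),\tag{2}$$

where $A_1,\dots,A_p$ are independent copies of the random function $A$. Taking the expectation of (2) and of its square gives $\mathbf{E}[Z]=\langle x,y\rangle^p$ and

$$\mathbf{Var}[Z]=\frac1{D^2}\sum_{\omega,\nu\in U}\big(K(\omega,\nu)^p-a^p\big).\tag{3}$$

By homogeneity we may assume $\|x\|=\|y\|=1$. Lemma 3 then gives $|K|\le3$ and $\sum_{\omega,\nu}|K-a|\le2D$. Factoring the difference of powers,

$$|K^p-a^p|\le|K-a|\,(1+3+\dots+3^{p-1})=|K-a|\,\frac{3^p-1}{2}.$$

Hence (3) is at most $(3^p-1)/D$. □

## 5. ERROR ANALYSIS

The proof of the main theorem is complete. This section records what else the same computation yields.

### 5.1 Exact variance

Let $g$ be the number of real elements of $U$, so $g=1$ for odd $D$ and $g=2$ for even $D$. Define

$$V=\frac{2(D-g)(2^p-1)+g(3^p-1)}{D^2}.$$

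**Lemma 5.** *For all $x,y\in\mathbb{R}^d$,*

$$\mathbf{Var}[Z]=\frac{D-g}{D^2}\Big[(a+b)^p+(a+c)^p-2a^p\Big]+\frac{g}{D^2}\Big[(a+b+c)^p-a^p\Big].$$

*Consequently $\mathbf{Var}[Z]\le V\|x\|^{2p}\|y\|^{2p}$, and no constant smaller than $V$ works for all $d$.*

*Proof.* In (3), a real $\omega$ contributes only through $\nu=\omega$, where $K=a+b+c$. A non-real $\omega$ contributes through $\nu=\bar\omega$, where $K=a+b$, and through $\nu=\omega$, where $K=a+c$. This proves the formula.

For unit vectors and real $z$, the binomial theorem gives $(a+z)^p-a^p\le(1+|z|)^p-1$, and the bound follows. For $x=y=(1,\dots,1)/\sqrt d$ we have $a=1$ and $b=c=1-1/d$, so the variance tends to $V$ as $d\to\infty$. □

Convexity of $t\mapsto t^p$ gives $2(2^p-1)\le3^p-1$. Therefore $V\le(3^p-1)/D$, and

$$\max\left\{\frac{2^{p+1}-2}{D},\ \frac{3^p-1}{D^2}\right\}\le V\le\frac{2^{p+1}-2}{D}+\frac{2\cdot3^p}{D^2}.\tag{4}$$

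The growth $3^p$ comes only from the frequencies $\pm1$. Up to a term in $1/D^2$, the unmodified algorithm already meets the bound that [13] obtains with complex signs.

### 5.2 Relative and absolute error bounds

We next recover Lemmas 7–9 of [10], the first with its constant corrected.

**Lemma 6.** *Let $\epsilon>0$. If $\langle x,y\rangle\ne0$ and $\theta$ is the angle between $x$ and $y$, then*

$$\Pr\big[|Z-\langle x,y\rangle^p|\ge\epsilon|\langle x,y\rangle|^p\big]\le\frac{V}{\epsilon^2\cos^{2p}\theta}.$$

*If $\|x\|_1,\|y\|_1\le R$ with $R>0$, then $|Z|\le R^{2p}$, and the average $Z'$ of $t$ independent copies of $Z$ satisfies*

$$\Pr\big[|Z'-\langle x,y\rangle^p|\ge\epsilon\big]\le2\exp\left(-\frac{t\epsilon^2}{2R^{4p}}\right).$$

*Proof.* The first claim is Chebyshev's inequality with Lemma 5. Since $|A_k(\omega)|\le\|x\|_1\|y\|_1$, equation (2) gives $|Z|\le R^{2p}$. By Hoeffding's inequality [6], an average of $t$ independent variables in $[-M,M]$ deviates from its mean by at least $\epsilon$ with probability at most $2\exp(-t\epsilon^2/(2M^2))$. Take $M=R^{2p}$. □

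For unit vectors and $\epsilon,\delta\in(0,1]$, Chebyshev's inequality and (4) show that $D\ge2^{p+2}/(\epsilon^2\delta)$ features give additive error below $\epsilon$ with probability at least $1-\delta$. Taking $x=y$ gives approximate normalization. We do not claim the exponential tail for normalization in [10, Lemma 10], which is quoted there from an analysis of ordinary Count Sketch.

### 5.3 The statement of 2013

Both the larger constant and the stronger assumption on the signs repair real failures.

**Lemma 7.**

*(i) For every $p\ge2$ and $D\ge1$, the variance bound of [10, Lemma 6] fails, even with fully random hash functions.*

*(ii) If the signs are only 2-wise independent, the variance for unit vectors has no bound depending on $p$ and $D$ alone.*

*Proof.* (i) Take $x=y=(1,1)/\sqrt2$, so $a=1$ and $b=c=1/2$. The two brackets in Lemma 5 are at least $5/2$ and $3$. Hence $\mathbf{Var}[Z]\ge5/(2D)$, whereas the asserted bound is $2/D$.

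(ii) Let $d=2^m$, identify $[d]$ with $\mathbb{F}_2^m$, and take $x=y=(1,\dots,1)/\sqrt d$. For uniform $(r_0,r)\in\mathbb{F}_2\times\mathbb{F}_2^m$, the function $s(i)=(-1)^{r_0+r\cdot i}$ is 2-wise independent. This suffices for our proof that $\mathbf{E}[Z]=1$. With probability $d^{-p}$ all $p$ sign functions are constant, and then every $A_k(1)$ equals $d$. All terms of (2) are nonnegative because $x=y$, so on this event $Z\ge d^p/D$. Thus $\mathbf{Var}[Z]\ge d^p/D^2-1$. □

### 5.4 Arbitrary tensors

The method also covers the setting of [3, 8], with the sharp constant. Let $T$ be the linear map that sends $e_{i_1}\otimes\dots\otimes e_{i_p}$ to $\prod_k s_k(i_k)$ times the basis vector with index $\sum_k h_k(i_k)\in\mathbb{Z}_D$. Then $f(x)=Tx^{\otimes p}$. The Cauchy–Schwarz step below plays the same role as in [4, 8].

**Lemma 8.** *For unit vectors $X,Y\in\mathbb{R}^{d^p}$, the estimate $\langle TX,TY\rangle$ has mean $\langle X,Y\rangle$ and variance at most $V$.*

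*Proof.* Regard $d\times d$ matrices as vectors of length $d^2$. Let $G_k(\omega)$ have entries $s_k(i)s_k(j)\omega^{h_k(i)-h_k(j)}$. Let $w$ have entry $X_{i_1\dots i_p}Y_{j_1\dots j_p}$ at position $((i_1,j_1),\dots,(i_p,j_p))$. Parseval's identity gives

$$\langle TX,TY\rangle=\frac1D\sum_{\omega\in U} w^\top\big(G_1(\omega)\otimes\dots\otimes G_p(\omega)\big).$$

Read entry by entry, the proof of Lemma 3 gives $\mathbf{E}[G_k(\omega)]=e$ and

$$M(\omega,\nu):=\mathbf{E}[G_k(\omega)G_k(\nu)^\top]=ee^\top+\mathbf{1}[\nu=\bar\omega]\,B+\mathbf{1}[\nu=\omega]\,B'.$$

Here $e$ is the identity matrix viewed as a vector, $B$ erases the diagonal of a matrix, and $B'$ erases the diagonal and transposes. So the mean is $w^\top e^{\otimes p}=\langle X,Y\rangle$, and the second moment is $D^{-2}\sum_{\omega,\nu}w^\top M(\omega,\nu)^{\otimes p}w$.

Expand the tensor powers. The terms $(ee^\top)^{\otimes p}$ together give the squared mean. Counting frequencies as in Lemma 5, there are $D^2V$ other terms, so it suffices to bound each by 1.

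Fix such a term, and apply $e^\top$ to $w$ in every position occupied by $ee^\top$. The resulting vector $w'$ has entries $\langle X_I,Y_J\rangle$, where $X_I$ and $Y_J$ are the slices obtained by fixing the indices in the remaining positions. Hence $\|w'\|^2\le\sum_{I,J}\|X_I\|^2\|Y_J\|^2=1$. The term equals $w'^\top Nw'$, where $N$ is a tensor product of copies of $B$ and $B'$. Both have operator norm at most 1, so the term is at most 1. □

## 6. COMPARISON

### 6.1 Comparison with the earlier proof

The route of [11] has four steps:

1. Identify $f(x)$ with a Count Sketch of $x^{\otimes p}$, and establish pairwise independence of the composite hash functions.
2. Expand the squared error over four $p$-tuples of indices.
3. Bound each joint collision probability by $1/D$. The summands have mixed signs, so this requires passing to absolute values and knowing that the sign moments are nonnegative.
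4. Recognize the resulting sum as the variance of a second estimator, a product of AMS sketches. Bound it by a fourth-moment calculation for one factor and independence across factors.

Section 4 does about the work of step 4 alone, applied directly to the estimator of interest. Parseval's identity replaces steps 1–3. No tensor coordinates, composite hash functions, collision events or auxiliary estimator appear, and the Fourier transform is already part of the algorithm.

### 6.2 Comparison with Random Maclaurin

For the homogeneous kernel, the product estimator of Kar and Karnick [7] averages $D$ independent copies of a one-bucket Tensor Sketch. By Lemma 5 its variance is $((a+b+c)^p-a^p)/D$.

Suppose $c\ge0$, as holds for all nonnegative data. By convexity, the first bracket in Lemma 5 is at most the second. So Tensor Sketching never has the larger variance on such data, in agreement with the experiments of [10].

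This data-dependent bound is quoted without a condition in [13, Definition 2], but some condition is needed. For $p=2$, $x=(1,1)/\sqrt2$ and $y=(1,-1)/\sqrt2$, the bound is zero. Lemma 5 gives variance $(D-g)/(2D^2)$, which is positive for $D\ge3$.

## 7. CONCLUSION

The Tensor Sketch estimate is an average over frequencies of products of independent factors, and two frequencies are correlated only when they are equal or conjugate. These two facts prove the corrected theorem of Pham and Pagh in a few lines. They also give the exact variance, and show that $O(2^p/\epsilon^2)$ features suffice for additive error $\epsilon$ on a pair of unit vectors with constant probability.
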